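# Admissible Tolerance Sets for the Approximate Subdifferential of the Difference of Two Vector Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ammar, Laghdir, Ed-dahdah and Hanine wrote the strong approximate subdifferential of a difference $H-K$ of vector convex mappings as an intersection of star differences, indexed by all tolerances in a closed ordering cone with nonempty interior. This paper studies which tolerances are needed. We prove the formula with the cone replaced by any *admissible* subset, for arbitrary $H$ and for every $K$ that is recovered on $\operatorname{dom}H$ from its continuous affine minorants. For pointed cones, admissibility is also necessary for the formula to hold throughout this class. If the range space is separable and the cone is not a half-space, one sequence of tolerances, tending to infinity as fast as desired, is enough. For the Loewner order on symmetric $k\times k$ matrices, $k\ge2$, the least dimension of a sufficient linear space of tolerances is $k+1$. For finite convex mappings $K$ of one real variable and finite-dimensional pointed cones, an interior ray suffices exactly when the associated base of the dual cone is a 2-level polytope.

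**Keywords:** vector optimization; approximate subdifferential; DC programming; star difference; 2-level polytope

**MSC:** 90C46; 49J52; 46A40

## 1. Introduction

DC programming treats nonconvex problems through the convex functions of which they are differences, and approximate subdifferentials are its main tool for describing global solutions. Hiriart-Urruty [1] characterized the global minimizers of a scalar DC function by a family of inclusions, one for each tolerance $\eta\ge0$. Martinez-Legaz and Seeger [2] obtained the corresponding formula for the approximate subdifferential of a difference. If only small tolerances are kept, the inclusions give information on local minimizers instead (see [3,4]).

For vector mappings, duality was studied by Volle [5] and weak efficiency by El Maghri [6]. Ammar, Laghdir, Ed-dahdah and Hanine [7] extended the formula of [2] to strong subdifferentials. They assume that both mappings are convex and star lower semicontinuous, and that the subtracted one is regular in the sense of [8].

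The present work is motivated by the size of the index set in [7]. The tolerance runs over the whole ordering cone, so that for $k\times k$ symmetric matrices it has $k(k+1)/2$ parameters. In the scalar formula nothing less than a dense set of tolerances will do. The vector case turns out to behave very differently.

Our aim is to identify the sets that can replace the cone. Theorem 2 proves the formula for every *admissible* set, under a hypothesis on $K$ weaker than that of [7] and with no hypothesis on $H$. For pointed cones it also shows that no other set works in this class. For finite products of half-lines, Lorentz cones and semidefinite cones, Theorem 3 shows that no other set works even under all the hypotheses of [7].

Several ingredients are borrowed. Comparing $H$ with the affine minorants of $K$ is the classical argument of DC duality (see [1,5]). It already handles the full cone, and we claim no novelty for it. The operators between zero and the identity generate the ideal center studied by Wils [9], and mixing subgradients with them is standard in vector lattices [10]. Admissibility is a localized relative of order density [11], and 2-level polytopes are known from the theory of theta bodies [12]. To the best of our knowledge, the characterization of the tolerance sets and its consequences are new.

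Section 2 fixes the notation. Section 3 recalls the formula of [7] and proves the main theorem. Sections 4 and 5 apply it to DC vector programming and to mappings of one variable, and Section 6 states what remains open.

## 2. Preliminaries

Throughout, $E$ and $G$ are real Hausdorff locally convex spaces, and $L(E,G)$ is the space of continuous linear mappings. The space $G$ is preordered by a closed convex cone $G_+\ne G$ with a fixed interior point $e$. We write $y\le y'$ for $y'-y\in G_+$. The cone is *pointed* if $G_+\cap(-G_+)=\{0\}$.

Let $G_+^*$ be the positive dual cone, and put
$$P:=\{p\in G_+^*:\ p(e)=1\},\qquad X:=\operatorname{ext}P,\qquad \|y\|_e:=\max_{p\in P}|p(y)|.$$
The set $P$ is nonempty, convex and weak\* compact, and it generates $G_+^*$. The set $X$ of its extreme points carries the weak\* topology. The seminorm $\|\cdot\|_e$ is continuous, and it is a norm when $G_+$ is pointed. We also put
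$$\mathcal Z:=\{\Lambda\in L(G,G):\ 0\le\Lambda u\le u\ \text{ for all }u\in G_+\}.$$

Let $K:E\to G\cup\{+\infty\}$, with $\operatorname{dom}K:=K^{-1}(G)$. Convexity always refers to $G_+$. For $g\in G_+^*\setminus\{0\}$, the function $g\circ K$ equals $+\infty$ outside $\operatorname{dom}K$. If all these functions are lower semicontinuous, $K$ is *star lower semicontinuous*. A difference $H-K$ equals $+\infty$ outside $\operatorname{dom}H$ and $-\infty$ on $\operatorname{dom}H\setminus\operatorname{dom}K$.

For $\tilde x\in\operatorname{dom}K$ and $\eta\in G_+$, the strong $\eta$-subdifferential is
$$\partial^s_\eta K(\tilde x):=\{A\in L(E,G):\ A(x-\tilde x)-\eta\le K(x)-K(\tilde x)\ \text{ for all }x\in E\}.$$
The superscript is dropped for scalar functions.

Following [7,8], $K$ is *weak regular $\gamma$-subdifferentiable* at $\tilde x$, where $\gamma\ge0$, if the following holds for every $g\in G_+^*\setminus\{0\}$. Each element of $\partial_\gamma(g\circ K)(\tilde x)$ equals $g\circ A$ for some $A\in\partial_\eta^sK(\tilde x)$, where $\eta\in G_+$, $g(\eta)=\gamma$, and $\eta=0$ if $\gamma=0$.

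## 3. Approximate Subdifferential of the Difference of Two Vector Mappings

We begin with the result to be improved.

**Definition 1.** The *star difference* of $\mathcal B,\mathcal C\subset L(E,G)$ is $\mathcal B\boxminus\mathcal C:=\{T\in L(E,G):\ T+\mathcal C\subset\mathcal B\}$.

For a set $S\subset G_+$, we consider the formula
$$\partial^s_\epsilon(H-K)(\tilde x)=\bigcap_{\sigma\in S}\big\{\partial^s_{\sigma+\epsilon}H(\tilde x)\boxminus\partial^s_\sigma K(\tilde x)\big\}.\tag{1}$$

**Theorem 1** ([7], Theorem 2). *Let $H,K:E\to G\cup\{+\infty\}$ be convex and star lower semicontinuous, $\tilde x\in\operatorname{dom}H\cap\operatorname{dom}K$ and $\epsilon\in G_+$. If $K$ is weak regular $\gamma$-subdifferentiable at $\tilde x$ for all $\gamma\ge0$, then (1) holds with $S=G_+$.*

Our theorem uses one condition on $K$ and one on $S$.

**Definition 2.** The mapping $K$ is *supported* at $x\in E$ if, for every $p\in P$,
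$$(p\circ K)(x)=\sup\{p(a(x)):\ a:E\to G\text{ continuous affine},\ a\le K\}.$$

**Definition 3.** A set $S\subset G_+$ is *admissible* if, for every $\eta\in G_+$, every $\delta>0$ and every nonempty open $U\subset X$, there exist $p\in U$, $\sigma\in S\cap\operatorname{int}G_+$ and $\Lambda\in\mathcal Z$ such that
$$p\circ\Lambda=p,\qquad \Lambda\eta\le\sigma,\qquad p(\sigma)<p(\eta)+\delta.\tag{2}$$

The cone $G_+$ is admissible: take $\Lambda=\mathrm{Id}$ and $\sigma=\eta+\frac\delta2e$. For $G=\mathbb R$, admissible means dense in $[0,+\infty[$. The notion does not depend on $e$, because changing $e$ only rescales the elements of $X$ by a continuous factor bounded above and away from zero.

Three lemmas are needed.

**Lemma 1.**
1. *If $p(y)\ge0$ for all $p$ in a dense subset of $X$, then $y\ge0$.*
2. *For every nonempty open $U\subset X$, there is $w\in G$ with $\emptyset\ne\{p\in X:\ p(w)>0\}\subset U$.*
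3. *If $\Lambda\in\mathcal Z$ and $p\in X$, then $p\circ\Lambda=p(\Lambda e)\,p$.*

**Proof.** 1. By the Krein–Milman theorem, $p(y)\ge0$ on $P$. Since $G_+$ is closed, the bipolar theorem gives $y\in G_+$.

2. Let $p_0\in U$. If $p_0$ belonged to the closed convex hull of $X\setminus U$, it would be an extreme point of that hull. By Milman's theorem it would then lie in the closure of $X\setminus U$, which is false. Separate $p_0$ strictly from the hull by an element of $G$, and absorb the separating constant into a multiple of $e$.

3. We have $p=p\circ\Lambda+p\circ(\mathrm{Id}-\Lambda)$, with both terms in $G_+^*$. As $p$ spans an extreme ray of $G_+^*$, the first term is a multiple of $p$. Evaluation at $e$ gives the factor. $\square$

**Lemma 2.**
1. *$K$ is supported at $x\in\operatorname{dom}K$ if and only if $\partial^s_\theta K(x)\neq\emptyset$ for all $\theta\in\operatorname{int}G_+$.*
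2. *If $K$ is convex, star lower semicontinuous, and weak regular $\gamma$-subdifferentiable at some $\tilde x\in\operatorname{dom}K$ for all $\gamma>0$, then $K$ is supported at every point of $E$.*

**Proof.** 1. The set $D:=\{\eta\in G_+:\ \partial_\eta^sK(x)\ne\emptyset\}$ consists of the vectors $K(x)-a(x)$, where $a$ is a continuous affine minorant of $K$. It is convex, and $D+G_+=D$. The mapping $K$ is supported at $x$ exactly when $\inf_Dp=0$ for all $p\in P$, and this holds if $\operatorname{int}G_+\subset D$.

Conversely, suppose that all these infima vanish. A functional with positive infimum on $D$ would belong to $G_+^*\setminus\{0\}$, so there is none, and $0\in\overline D$ by separation. For $\theta\in\operatorname{int}G_+$, the set $D$ therefore meets $\theta-G_+$. Hence $\theta\in D$.

2. Let $p\in P$. The function $p\circ K$ is the supremum of its minorants $p(K(\tilde x))+\ell(\cdot-\tilde x)-\gamma$, where $\gamma>0$ and $\ell\in\partial_\gamma(p\circ K)(\tilde x)$. By regularity, each of them equals $p\circ a$ for a minorant $a=K(\tilde x)+A(\cdot-\tilde x)-\eta$ of $K$. $\square$

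For $x_1\in E\setminus\{0\}$ and $y\in G$, define $H_y(tx_1):=ty$ for $t\in[0,1]$, and $H_y:=+\infty$ off the segment $[0,x_1]$. This mapping is convex and star lower semicontinuous.

**Lemma 3.** *Let $K(0)=0$ and $x_1\in\operatorname{dom}K\setminus\{0\}$. Suppose that (1) holds at $\tilde x=0$, $\epsilon=0$ for all the pairs $(H_y,K)$. Then, for every $\delta>0$ and every nonempty open $U\subset X$, there exist $p\in U$, $\sigma\in S$ and $B\in\partial_\sigma^sK(0)$ with*
$$p\big(K(x_1)-Bx_1+\sigma\big)<\delta .$$

**Proof.** Suppose not. Take $w$ from Lemma 1(2), scaled so that $\|w\|_e\le\delta$, and put $y:=K(x_1)-w$.

Let $\sigma\in S$ and $B\in\partial^s_\sigma K(0)$. The vector $m:=K(x_1)-Bx_1+\sigma$ belongs to $G_+$. We have $p(w)\le\delta\le p(m)$ for $p\in U$, and $p(w)\le0\le p(m)$ for $p\in X\setminus U$. Thus $w\le m$, that is, $Bx_1-\sigma\le y$. For $t\in[0,1]$ we obtain
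$$B(tx_1)-\sigma\le t(Bx_1-\sigma)\le ty,$$
so $B\in\partial_\sigma^sH_y(0)$.

Hence $T=0$ belongs to the right-hand side of (1). It follows that $0\le(H_y-K)(x_1)=-w$, which contradicts the choice of $w$. $\square$

**Theorem 2.** *Let $S\subset G_+$.*

1. *If $S$ is admissible, then (1) holds for every $E$, all mappings $H,K:E\to G\cup\{+\infty\}$ such that $K$ is supported at each point of $\operatorname{dom}H$, all $\tilde x\in\operatorname{dom}H\cap\operatorname{dom}K$ and all $\epsilon\in G_+$.*
2. *Conversely, let $G_+$ be pointed. Suppose that (1) holds with $\epsilon=0$ for all those $E,H,K,\tilde x$ of part 1 in which $H$ and $K$ are convex and star lower semicontinuous. Then $S$ is admissible.*

**Proof.** 1. Let $T\in\partial_\epsilon^s(H-K)(\tilde x)$. Then $\operatorname{dom}H\subset\operatorname{dom}K$. For $B\in\partial_\sigma^sK(\tilde x)$, adding the two defining inequalities gives $T+B\in\partial^s_{\sigma+\epsilon}H(\tilde x)$. This proves the direct inclusion, for any $S$.

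For the reverse inclusion, let $T$ belong to the right-hand side of (1). Fix $x\in\operatorname{dom}H$ and put $h:=H(x)-H(\tilde x)-T(x-\tilde x)+\epsilon$. Then
$$B(x-\tilde x)-\sigma\le h\qquad\text{for all }\sigma\in S,\ B\in\partial^s_\sigma K(\tilde x).\tag{3}$$
We must show that $K(x)\le K(\tilde x)+h$.

Let $a$ be a continuous affine minorant of $K$. Write $a=K(\tilde x)+A(\cdot-\tilde x)-\eta$, with $\eta\in G_+$ and $A\in\partial^s_\eta K(\tilde x)$. Fix $\delta>0$. By admissibility, for every $p$ in a dense subset of $X$ there are $\sigma\in S\cap\operatorname{int}G_+$ and $\Lambda\in\mathcal Z$ with
$$p\circ\Lambda=p,\qquad(1+\delta)\Lambda\eta\le\sigma,\qquad p(\sigma)<(1+\delta)p(\eta)+\delta .$$
Put $\theta:=\frac{\delta}{1+\delta}\sigma$. Since $K$ is supported at $\tilde x$, Lemma 2(1) provides $A_0\in\partial^s_\theta K(\tilde x)$. Define
$$B:=\Lambda A+(\mathrm{Id}-\Lambda)A_0 .$$
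Apply $\Lambda$ to the inequality defining $A$, apply $\mathrm{Id}-\Lambda$ to the one defining $A_0$, and add. Because $\Lambda\eta+(\mathrm{Id}-\Lambda)\theta\le\sigma$, we get $B\in\partial^s_\sigma K(\tilde x)$. Moreover $p\circ B=p\circ A$, so (3) yields
$$p(h)\ge p\big(A(x-\tilde x)-(1+\delta)\eta-\delta e\big).$$
By Lemma 1(1), $h\ge A(x-\tilde x)-(1+\delta)\eta-\delta e$. Letting $\delta\to0$, we find $a(x)\le K(\tilde x)+h$.

Since $K$ is supported at $x$, it follows that $(p\circ K)(x)\le p(K(\tilde x)+h)$ for all $p\in P$. Hence $x\in\operatorname{dom}K$ and $K(x)\le K(\tilde x)+h$.

2. Fix $\eta$, $\delta$ and $U$ as in Definition 3. For an integer $n\ge2$, put
$$c:=(1+1/n)^2,\qquad\zeta:=c\eta+e/n,$$
and choose $n$ so large that $\|\zeta-\eta\|_e+1/n<\delta$.

*Step 1: a test mapping.* Let $\Gamma:=G_+\times\mathbb N$, and write $u_i:=u$ for $i=(u,j)\in\Gamma$. Let $E$ be the space of triples $x=(s,z,r)$, where $s,r\in\mathbb R$ and $z=(z_i)_{i\in\Gamma}$ is a finitely supported real family. Put
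$$Ax:=s\zeta+\sum_i z_iu_i .$$
Give $E$ the coarsest topology for which $A$, $r$ and all the $z_i$ are continuous. It is locally convex, and it is Hausdorff because $\zeta\ne0$. Define
$$K(x):=(s-1)^+\zeta+\sum_iz_i^+u_i-\sqrt r\,e\quad\text{if }r\ge0,$$
and $K(x):=+\infty$ if $r<0$. This mapping is convex, and $K(0)=0$. For $g\in G_+^*$ we have
$$(s-1)^+g(\zeta)+\sum_iz_i^+g(u_i)=\max\Big\{\sum_iz_i^+g(u_i),\ \ g(Ax-\zeta)+\sum_iz_i^-g(u_i)\Big\}.$$
Sums of nonnegative continuous functions are lower semicontinuous, so $K$ is star lower semicontinuous.

Let $x_0:=(1,0,0)$. For $\beta>0$, the mappings
$$x\mapsto-\Big(\beta r+\frac1{4\beta}\Big)e\qquad\text{and}\qquad x\mapsto Ax-\zeta-\Big(\beta r+\frac1{4\beta}\Big)e$$
are continuous affine minorants of $K$. Letting $\beta\to\infty$ shows that $K$ is supported at each point of $\mathbb Rx_0$. Therefore Lemma 3 applies with $x_1=2x_0$.

*Step 2: its approximate subgradients.* Let $\sigma\in G_+$ and $B\in\partial^s_\sigma K(0)$. We claim that
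$$\sigma\in\operatorname{int}G_+\qquad\text{and}\qquad Bx_0=\Lambda\zeta\le\sigma\ \text{ for some }\Lambda\in\mathcal Z.\tag{4}$$
Testing at $(0,0,r)$ gives $\sigma\ge\sqrt r\,\big(e+\sqrt r\,B(0,0,1)\big)$. The right-hand side is interior for small $r>0$, hence so is $\sigma$. Testing at $x_0$ gives $Bx_0\le\sigma$.

Let $f_i\in E$ be the unit vector of the coordinate $z_i$. We have $tBf_i\le t^+u_i+\sigma$ for all real $t$. Dividing by $|t|$ and letting $t\to\pm\infty$ gives
$$0\le Bf_i\le u_i.\tag{5}$$

For finite $J\subset\Gamma$, let $E_J:=\{x:\ r=0,\ z_i=0\text{ for }i\in J\}$. Each $u\in G_+$ has infinitely many indices and $G=G_+-G_+$, so $A(E_J)=G$. By continuity of $B$, for each continuous seminorm $\nu$ on $G$ there are a continuous seminorm $\nu'$ and a finite set $J$ with
$$\nu(Bx)\le\nu'(Ax)\qquad\text{for all }x\in E_J.\tag{6}$$
Let $J_0$ correspond to the norm $\nu=\|\cdot\|_e$. Then $B$ vanishes on $E_{J_0}\cap\ker A$. Thus $B=\Lambda A$ on $E_{J_0}$ for a linear map $\Lambda:G\to G$.

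For any $\nu$, inequality (6) on $E_{J\cup J_0}$ gives $\nu\circ\Lambda\le\nu'$, so $\Lambda$ is continuous. Given $u\in G_+$, choose $i\notin J_0$ with $u_i=u$. Then (5) reads $0\le\Lambda u\le u$, so $\Lambda\in\mathcal Z$. Finally $x_0\in E_{J_0}$, whence $Bx_0=\Lambda\zeta$. This proves (4).

*Step 3: conclusion.* By Lemma 3 and (4), there are $p\in U$, $\sigma\in S\cap\operatorname{int}G_+$ and $\Lambda\in\mathcal Z$ with $\Lambda\zeta\le\sigma$ and
$$p(\zeta-\Lambda\zeta)+p(\sigma-\Lambda\zeta)<\frac1{n(n+1)}.$$
Both terms are nonnegative. The bound on the second gives $p(\sigma)<p(\zeta)+1/n<p(\eta)+\delta$. By Lemma 1(3), the first equals $(1-\tau)p(\zeta)$, where $\tau:=p(\Lambda e)\in[0,1]$. Since $p(\zeta)\ge1/n$, we get $\tau>n/(n+1)$.

It remains to modify $\Lambda$ so that it fixes $p$. Consider the polynomial
$$\pi(t):=\frac{t}{n\tau}\Big(n+1-(t/\tau)^n\Big).$$
Its maximum on $[0,+\infty[$ is $\pi(\tau)=1$. On $[0,1]$ we have $(t/\tau)^n\le(1+1/n)^n\le n+1$, and therefore
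$$0\le\pi(t)\le\min\{1,ct\}.$$
Put $\Lambda':=\pi(\Lambda)$. By Lemma 1(3), $q\circ\Lambda'=\pi(q(\Lambda e))\,q$ for every $q\in X$. In particular $p\circ\Lambda'=p$. Lemma 1(1) gives $\Lambda'\in\mathcal Z$ and
$$\Lambda'\eta\le c\Lambda\eta\le\Lambda\zeta\le\sigma .$$
Thus $(p,\sigma,\Lambda')$ satisfies (2). $\square$

**Remark 1.** By Lemma 2(2), Theorem 1 is contained in the case $S=G_+$ of part 1. The hypothesis on $K$ is strictly weaker even for convex mappings. For example, take $G_+=\mathbb R^2_+$ and $K(x)=(-\sqrt x,0)$ with domain $[0,+\infty[$. This mapping is supported everywhere. It is not weak regular $0$-subdifferentiable at $0$, since $\partial_0^sK(0)$ is empty while its second component has a subgradient there.

In contrast with the scalar case, small tolerances can be discarded altogether.

**Corollary 1.** *Suppose that $G_+$ is not a half-space. For every $R>0$, the set $\{\sigma\in G_+:\ \|\sigma\|_e\ge R\}$ is admissible. If $G$ is separable, then for any real sequence $(R_n)$ there is an admissible set $\{\sigma_n:\ n\in\mathbb N\}$ with $\|\sigma_n\|_e\ge R_n$ for all $n$.*

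**Proof.** Fix $\eta,\delta,U$. Since $X$ has at least two points, we may shrink $U$ so that $U\ne X$. Take $w$ from Lemma 1(2). The maximum $\mu>0$ of $q\mapsto q(w)$ on $P$ is attained at an extreme point $p$, and $p\in U$. The vector $u:=\mu e-w$ satisfies $u\ge0$, $p(u)=0$, and $q(u)\ge\mu$ for $q\in X\setminus U$. Hence (2) holds with $\Lambda=\mathrm{Id}$ and
$$\sigma=\eta+\tfrac\delta2e+Nu$$
for every $N\ge0$, while $\|\sigma\|_e\ge N\mu$.

Let $G$ be separable. Then $P$ is compact and metrizable, so $X$ has a countable base $(U_m)$ of nonempty open sets. Let $(\eta_j)$ be dense in $\operatorname{int}G_+$. Every order interval $[\eta,\eta+\frac\delta2e]$ with $\eta\in G_+$ and $\delta>0$ contains some $\eta_j$. It therefore suffices to satisfy (2) for the countably many triples $(\eta_j,1/l,U_m)$. Enumerate them, and for the $n$th one choose $\sigma_n$ as above with $\|\sigma_n\|_e\ge R_n$. $\square$

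**Corollary 2.**
1. *Let $G=C(\Omega)$, where $\Omega$ is compact Hausdorff, with the pointwise order and $e=1$. Then the ray $\mathbb R_+e$ is admissible. This includes $G_+=\mathbb R^n_+$.*
2. *Let $G$ be finite-dimensional and $G_+$ pointed. If a finite union of rays is admissible, then $G_+$ is simplicial, that is, generated by a basis.*

**Proof.** 1. Here $X$ consists of the evaluations. Let $p\in U$ be evaluation at $\omega$, and put $\sigma:=(\eta(\omega)+\delta/2)e$. Take for $\Lambda$ multiplication by a continuous function $\Omega\to[0,1]$ that equals $1$ at $\omega$ and vanishes wherever $\eta\ge\eta(\omega)+\delta/2$.

2. Let $S$ be such a union. There is a constant $c$ with $\|\sigma\|_e\le c\,p(\sigma)$ for all $p\in P$ and $\sigma\in S\cap\operatorname{int}G_+$.

Let $p_0$ be an exposed point of $P$, and choose $\eta\in G_+$ vanishing on $P$ only at $p_0$. Admissibility gives triples $(p_j,\sigma_j,\Lambda_j)$ satisfying (2) with $\delta=1/j$ and $p_j\to p_0$. Then $\sigma_j\to0$. Let $u$ be a cluster point of the bounded sequence $(\Lambda_je)$. From $p_j(\Lambda_je)=1$ we get $p_0(u)=1$. For $q\in X\setminus\{p_0\}$,
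$$0\le q(\Lambda_je)\,q(\eta)=q(\Lambda_j\eta)\le q(\sigma_j)\to0,$$
so $q(u)=0$.

The exposed points of $P$ are thus linearly independent, and so finite in number. They are dense in $X$ by Straszewicz's theorem ([13], Theorem 18.6). Since $G_+$ is pointed, $X$ spans $G^*$. Hence $X$ is a basis of $G^*$, and $G_+$ is simplicial. $\square$

## 4. Application to DC Vector Programming Problems

Consider the minimization of $H-K$ over an arbitrary set $C\subset E$. A point $\tilde x\in C\cap\operatorname{dom}H\cap\operatorname{dom}K$ is an *$\epsilon$-minimizer* if $(H-K)(\tilde x)-\epsilon\le(H-K)(x)$ for all $x\in C$. Let $\delta_C^v$ equal $0$ on $C$ and $+\infty$ elsewhere.

**Proposition 1.** *Let $S$ be admissible, and let $K$ be supported at each point of $C\cap\operatorname{dom}H$. Then $\tilde x\in C\cap\operatorname{dom}H\cap\operatorname{dom}K$ is an $\epsilon$-minimizer if and only if*
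$$\partial^s_\sigma K(\tilde x)\subset\partial^s_{\sigma+\epsilon}(H+\delta^v_C)(\tilde x)\qquad\text{for all }\sigma\in S.$$

**Proof.** Apply Theorem 2(1) to $H+\delta_C^v$ and $K$, with $T=0$. $\square$

The proof of Lemma 3 uses (1) only for $T=0$, so all our necessity results also apply to this optimality test. The test mapping of Theorem 2(2), however, lives on an infinite-dimensional space and is not claimed to be regular. For the usual cones of conic programming, both drawbacks can be removed.

Call a finite-dimensional pointed cone *locally spanning* if every nonempty open subset of its set $X$ spans the dual space. The half-line has this property. So do the Lorentz cones of dimension at least three, for which $X$ is a sphere. So does the cone of positive semidefinite matrices, for which $e=I$ and $X$ consists of the functionals $y\mapsto v^\top yv$ with $|v|=1$.

**Theorem 3.** *Let $G_+$ be a finite product of locally spanning cones, and let $S\subset G_+$. Then Theorem 1 remains true with $S$ in place of $G_+$ if and only if $S$ is admissible. If $S$ is not admissible, there is a counterexample with $\dim E\le\dim G+1$.*

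**Proof.** Sufficiency follows from Theorem 2(1) and Lemma 2(2). Suppose that there is no counterexample with $\dim E\le\dim G+1$, and fix $\eta,\delta,U$.

The set $X$ is the disjoint union of open copies of the corresponding sets of the factors. We may assume that $U$ lies in one of them. Let $\Lambda\in\mathcal Z$ be the projection onto that factor, so that $p\circ\Lambda=p$ for $p\in U$. By Carathéodory's theorem,
$$\zeta:=\Lambda\big(\eta+\tfrac\delta2e\big)=u_1+\dots+u_m,\qquad m\le\dim G,$$
where each $u_i$ generates an extreme ray of the factor, and hence of $G_+$. No $u_i$ vanishes on a nonempty open subset of $U$. After shrinking $U$, there is thus $\kappa>0$ with $p(u_i)\ge\kappa$ for all $p\in U$ and all $i$.

On $E=\mathbb R^m\times\mathbb R$, define
$$K(z,r):=\sum_{i=1}^m(z_i-1)^+u_i-\sqrt r\,e\quad\text{if }r\ge0,$$
and $K:=+\infty$ elsewhere. This mapping is convex and star lower semicontinuous.

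We check its regularity at $0$. For $t\in[0,1]^m$ and $\beta>0$, put
$$B_{t,\beta}(z,r):=\sum_it_iz_iu_i-\beta re,\qquad\theta_{t,\beta}:=\sum_it_iu_i+\frac e{4\beta}.$$
Then $B_{t,\beta}\in\partial^s_{\theta_{t,\beta}}K(0)$. For $g\in G_+^*\setminus\{0\}$, computing the conjugate of $g\circ K$ one variable at a time gives
$$\partial_\gamma(g\circ K)(0)=\{g\circ B_{t,\beta}:\ g(\theta_{t,\beta})\le\gamma\}.$$
This set is empty for $\gamma=0$. For $\gamma>0$, adding a nonnegative multiple of $e$ to $\theta_{t,\beta}$ makes its value under $g$ equal to $\gamma$. So $K$ is weak regular $\gamma$-subdifferentiable at $0$ for all $\gamma\ge0$, and Lemma 3 applies with $x_1=(2,\dots,2,0)$.

Let $B\in\partial^s_\sigma K(0)$. As in Step 2 of the proof of Theorem 2, $\sigma$ is interior and $B$ maps the $i$th unit vector, $i\le m$, into $[0,u_i]$. By extremality, the image is $t_iu_i$ with $t_i\in[0,1]$. Testing at $(1,\dots,1,0)$ gives $b:=\sum_it_iu_i\le\sigma$.

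For any $\delta'>0$, Lemma 3 now provides $p\in U$, $\sigma\in S$ and such a $B$ with
$$p(\zeta-b)+p(\sigma-b)<\delta'.$$
Both terms are nonnegative, so $t_i>1-\delta'/\kappa$ for all $i$. Consequently
$$\sigma\ge(1-\delta'/\kappa)\zeta,\qquad p(\sigma)<p(\eta)+\tfrac\delta2+\delta'.$$
Choose $\delta'\le\delta/2$ with $(\delta'/\kappa)(\eta+\frac\delta2e)\le\frac\delta2e$. Then $\sigma\ge\Lambda\eta$, and (2) holds. $\square$

For matrix-valued problems, this gives the exact number of linear parameters required.

**Corollary 3.** *Let $G$ be the space of real symmetric $k\times k$ matrices, $k\ge2$, with the Loewner order.*

1. *The positive definite matrices of the form*
$$\begin{pmatrix}\alpha&w^\top\\ w&\beta I_{k-1}\end{pmatrix},\qquad\alpha,\beta\in\mathbb R,\ w\in\mathbb R^{k-1},\tag{7}$$
*which lie in a subspace of dimension $k+1$, form an admissible set.*
2. *If $S\subset G_+$ lies in a subspace of dimension at most $k$, then (1) fails for some data satisfying the hypotheses of Theorem 1, with $E$ finite-dimensional.*

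**Proof.** 1. Every nonempty open $U\subset X$ contains a functional $p(y)=v^\top yv$ with $v$ proportional to $(1,-w)$ for some $w$. The matrix $u$ of the form (7) with this $w$, $\alpha=|w|^2$ and $\beta=1$ is positive semidefinite, with kernel $\mathbb Rv$. Put
$$\sigma:=\big(p(\eta)+\tfrac\delta2\big)I+Nu .$$
The quadratic form of $(p(\eta)+\frac\delta2)I-\eta$ is positive at $\pm v$. By compactness of the unit sphere, $\sigma-\eta$ is positive definite for large $N$. Thus (2) holds with $\Lambda=\mathrm{Id}$.

2. By Theorem 3, it suffices to show that a subspace $M$ containing an admissible set has dimension at least $k+1$.

In (2) we necessarily have $\Lambda=\mathrm{Id}$. Indeed, $q\mapsto q(\Lambda e)$ is continuous on the connected set $X$, and by Lemma 1(3) its values are eigenvalues of $\Lambda$. It is therefore constantly $1$, so $q\circ\Lambda=q$ for all $q\in X$.

The space $M$ contains a positive definite matrix, and hence a matrix $\sigma_0\ge I$. Fix a unit vector $v$, and put $\eta:=I-vv^\top$. Admissibility gives unit vectors $v_j\to v$ and matrices $\sigma_j\in M$ with $\sigma_j\ge\eta$ and $v_j^\top\sigma_jv_j\to0$. Let $t_j$ be the largest number for which $\rho_j:=\sigma_j-t_j\sigma_0\ge0$. Then $\rho_j$ is singular, and
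$$0\le t_j\le v_j^\top\sigma_jv_j\to0,\qquad\rho_j\ge\eta-t_j\sigma_0 .$$
For large $j$, the matrix $\rho_j$ is positive definite on $v^\perp$, so it has rank $k-1$. A unit vector $w_j$ in its kernel satisfies $w_j^\top\eta w_j\le t_j\|\sigma_0\|_e$. Hence $\ker\rho_j\to\mathbb Rv$.

Let $Q:=\{\rho\in M\cap G_+:\ \operatorname{tr}\rho=1\}$, a convex set of dimension $\dim M-1$. Let $Y$ be the set of its elements of rank $k-1$. As $Q$ contains a positive definite matrix, $Y$ lies in the relative boundary of $Q$. Thus $\dim Y\le\dim M-2$.

We have shown that the semialgebraic map $\rho\mapsto\ker\rho$ sends $Y$ onto a dense subset of the projective space of dimension $k-1$. Neither semialgebraic maps nor closure increase the dimension of a semialgebraic set ([14], Section 2.8). Therefore $k-1\le\dim M-2$. $\square$

## 5. Application to Mappings of One Real Variable

In this section, $G$ is finite-dimensional and $G_+$ is pointed. By Corollary 2, the ray $\mathbb R_+e$ is admissible only for simplicial cones. On the line, it suffices for a larger family of cones.

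A polytope is *2-level* if each affine function defining a facet takes only two values on the vertices (see [12]). Simplices, cubes and cross-polytopes are examples. The set $P$ is a 2-level polytope if and only if
$$p(u)\in\{0,\|u\|_e\}\quad\text{for all }p\in X\text{ and all generators }u\text{ of extreme rays of }G_+.\tag{8}$$
Indeed, these generators contain a basis of $G$, so (8) forces $X$ to be finite. When $P$ is a polytope of positive dimension, they are precisely the nonnegative affine functions defining its facets. The case where $P$ is a point is trivial.

**Theorem 4.** *Let $E=\mathbb R$ and $S=\mathbb R_+e$. If $P$ is a 2-level polytope, then (1) holds for every $H$, every convex $K:\mathbb R\to G$, every $\tilde x\in\operatorname{dom}H$ and every $\epsilon\in G_+$. Otherwise, (1) fails for some data satisfying the hypotheses of Theorem 1, with $K$ finite and piecewise affine.*

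**Proof.** Assume (8). As in Theorem 2, it suffices to deduce $K(x)\le K(\tilde x)+h$ from (3), and we may suppose $x\ne\tilde x$. After a translation and possibly a reflection, $\tilde x=0<x$.

Since $P$ spans $G^*$, the mapping $K$ has an increasing right derivative $K'$. Subtracting the same affine mapping from $H$ and $K$, we may assume $K(0)=K'(0)=0$, so that $K\ge0$. For $n\ge1$, put
$$\xi_j:=\frac{jx}n,\qquad d_j:=K'(\xi_j)-K'(\xi_{j-1})\in G_+,\qquad K_n(\xi):=\sum_{j=1}^n(\xi-\xi_j)^+d_j .$$
The mapping $K_n$ vanishes for $\xi\le0$, and its right derivative is at most $K'$ for $\xi\ge0$. Hence $K_n\le K$. Moreover $K_n(x)$ is a Riemann sum of $K'$ over $[0,x]$, so $K_n(x)\to K(x)$.

Fix $p\in X$. Write each $d_j$ as a sum of generators of extreme rays, and let $d_j'$ be the sum of those on which $p$ is positive. Then $0\le d_j'\le d_j$ and $p(d_j')=p(d_j)$. By (8), also $d_j'\le p(d_j)e$.

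Put $b:=\sum_jd_j'$ and $s:=\sum_j\xi_jp(d_j)$. For all $\xi\in\mathbb R$,
$$\xi b-se\le\sum_j(\xi-\xi_j)d_j'\le K_n(\xi)\le K(\xi).$$
So $\xi\mapsto\xi b$ belongs to $\partial^s_{se}K(0)$, and (3) gives
$$p(h)\ge p(xb-se)=p(K_n(x)).$$
Letting $n\to\infty$ and using Lemma 1(1), we obtain $K(x)\le h$.

Conversely, let $u$ generate an extreme ray, and put $K(\xi):=(\xi-1)^+u$. The set $\partial_\sigma^sK(0)$ consists of the maps $\xi\mapsto t\xi u$ with $t\in[0,1]$ and $tu\le\sigma$. Likewise, $\partial_\gamma(g\circ K)(0)$ consists of the slopes $tg(u)\le\gamma$ with $t\in[0,1]$. Hence $K$ is weak regular $\gamma$-subdifferentiable at $0$ for all $\gamma\ge0$.

Suppose that (1) holds for all the pairs $(H_y,K)$ with $x_1=2$, and let $p\in X$ satisfy $p(u)>0$. Lemma 3 gives $p_j\to p$, $s_j\ge0$ and $t_j\in[0,1]$ with $t_ju\le s_je$ and
$$(1-t_j)p_j(u)+\big(s_j-t_jp_j(u)\big)\to0 .$$
Both terms are nonnegative, so $t_j\to1$ and $s_j\to p(u)$. Therefore $u\le p(u)e$, which means $p(u)=\|u\|_e$. This proves (8). $\square$

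The positive part of Theorem 4 does not extend to the plane.

**Example 1.** Let $G:=\{(a,b)\in\mathbb R^3\times\mathbb R^3:\ a_1-b_1=a_2-b_2=a_3-b_3\}$, with the coordinatewise order and $e=(1,\dots,1)$. Then $P$ is a triangular prism whose vertices are the six coordinates, and it is 2-level. With $c=5/4$ and $d=3/4$, define a convex mapping $K:\mathbb R^2\to G$ by
$$\begin{aligned}
(a_1,b_1)&=(x^2+y^2,\ 2y^2),\\
(a_2,b_2)&=\big((cx+dy)^2,\ (dx+cy)^2\big),\\
(a_3,b_3)&=\big((cx-dy)^2,\ (dx-cy)^2\big).
\end{aligned}$$
Let $B\in\partial^s_{te}K(0)$, and write the common difference of its pairs of components as $2\xi x-2\omega y$. For a linear form $\ell$, any linear form bounded above by $\ell^2+t$ equals $2\alpha\ell$ with $\alpha^2\le t$. Applied to the second and third pairs, this gives $(c\xi\pm d\omega)^2\le t$, and hence $c^2\xi^2\le t$.

The $b_1$-component of $B$ vanishes at $(1,0)$. So the $a_1$-component of $K(1,0)-B(1,0)+te$ is
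$$1-2\xi+t\ge1-2\xi+c^2\xi^2\ge\tfrac9{25}.$$
By Lemma 3 with $U=\{a_1\}$, formula (1) with $S=\mathbb R_+e$ fails for some convex, star lower semicontinuous $H$.

## 6. Conclusions and Discussion

For a closed convex cone with nonempty interior, the difference formula of [7] holds over every admissible set of tolerances, provided only that $K$ is supported on $\operatorname{dom}H$. For pointed cones, in any dimension, these are exactly the sets that work throughout this class. The index set can thus be reduced to a rapidly divergent sequence when $G$ is separable and $G_+$ is not a half-space, to a ray in $C(\Omega)$, and to $k+1$ linear parameters for the Loewner order.

Within the narrower class of regular mappings considered in [7], we have proved that admissibility is necessary only for finite products of locally spanning cones. We do not determine the sufficient sets in that class for the remaining cones, among them the nonsimplicial polyhedral ones. Theorem 4 and Example 1 show that, for such cones, the answer can depend on the dimension of $E$.
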